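# Easy Planar Graphical Models over Any Finite Alphabet: a Dichotomy under Reflection Symmetry and Free Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar graphical (Holant) models over an arbitrary finite alphabet. The vertex functions are taken from a fixed finite reflection-symmetric set with complex algebraic values, and the edge weights are arbitrary. We prove that the partition function is either #P-hard, already for positive integer edge weights, or computable in polynomial time. In the easy case it is assembled from products of matrices and Pfaffians of binary Wick (matchgate) models. The dichotomy also holds without edge weights if the set contains a nonsingular real symmetric matrix with multiplicatively independent eigenvalue ratios.

## I. Introduction

The dimer model and the zero-field Ising model can be solved on any planar graph, with a different weight on every edge, by evaluating a Pfaffian [2, 3]. This property is fragile: a magnetic field already makes the planar Ising problem intractable [4]. Valiant's holographic algorithms [5] showed that further counting problems become Pfaffian after a change of basis.

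Chernyak and Chertkov [1] described a large family of such models directly on the original graph. Their Wick models have a binary variable on each edge, and the weights at a vertex are the principal Pfaffians of a skew-symmetric matrix. They left open the description of all easy planar models, and singled out alphabets with $q>2$ letters as a place to look for new ones.

We answer this question for models that share two features with the classical examples. First, the model is fully inhomogeneous: each edge may give its own weight to each letter. Second, the mirror image of an allowed vertex is again allowed. Under these two assumptions we show the following.

- For every finite alphabet and every finite set of complex algebraic vertex functions, the planar partition function is either #P-hard or computable in polynomial time. The hard case is the one in which a single type of gadget, called a *coupler*, can be built.
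- Without a coupler, the partition function is computed by two operations: splitting into independent components, and summing over a label shared by a whole component. After fewer than $q$ rounds of summation, only products of matrices and binary Wick models remain.
- Without a coupler, every vertex with at least three non-constant legs whose support is neither a product nor a direct sum is a binary Wick vertex, up to duplication of letters.

For two letters and fixed weights, planar dichotomies are known for counting constraint satisfaction [6–8], for Holant problems with symmetric functions [9], and for the eight-vertex model [10]. For arbitrary alphabets there are planar classifications of pair-interaction spin models with nonnegative weights [11–13]. The recent general Holant dichotomies [14, 15] concern unrestricted graphs, where the dimer model is hard. We know of no earlier planar dichotomy that covers Pfaffian models and allows an arbitrary alphabet, arbitrary degrees and complex values.

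Several of our tools have well-known ancestors. We classify pairs of letters, as Bulatov did for conservative constraint satisfaction [17]. We read off structure from the edges of a polytope, as in the theory of matroid polytopes [18]. The two classes of entangled $2\times2\times2$ tensors were used for Holant problems by Backens [19]. One step follows Gurvich's characterization of read-once functions [20], and another uses a tiling group in the sense of Conway and Lagarias [21].

Our theorem does not contain the fixed-weight dichotomies above, because a model that is easy for special weights may be hard when the weights are free. We also do not claim that the existence of a coupler is decidable. For general planar counting problems, tractability is undecidable [16].

Section II gives the definitions and the main theorem. Section III proves hardness. Section IV determines the vertex functions of a model without couplers, and Section V turns this description into an algorithm. Section VI discusses gauge transformations and examples, and Section VII lists open problems.

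## II. Key Objects, Models and Statements

Fix an alphabet $\Sigma$ with $q$ letters. A function $f:\Sigma^d\to\overline{\mathbb Q}$ is drawn as a vertex with $d$ *legs* in counterclockwise order. Its *support* is the set of tuples on which it is nonzero. By a tuple of $f$ we always mean an element of the support.

The *list* of a leg is the set of letters that occur on it. A leg is *frozen* if its list has one letter, and *active* if it has more. The *slice* of a letter on a leg is the function of the other legs obtained by fixing that letter. Two slices *overlap* if their supports intersect.

The support is a *product* if it is the Cartesian product of its projections to two complementary nonempty sets of active legs. It is a *direct sum* if its tuples split into at least two nonempty groups such that tuples from different groups differ on every active leg.

### A. Edge-weighted models and Wick models

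**Definition II.1 (Reflection symmetry).** A set $\mathcal F$ of functions is *reflection-symmetric* if it is closed under
$$f(x_1,\dots,x_d)\mapsto f(x_d,\dots,x_1),$$
or is closed under this operation combined with complex conjugation. We fix the operation that applies and call its result the *mirror image*.

**Remark.** Every set of symmetric functions is reflection-symmetric.

**Edge-weighted model.** Let $\mathcal F$ be finite. A *network* is a plane multigraph with a function $f_v\in\mathcal F$ at each vertex and a weight function $w_e$ on $\Sigma$ at each edge. The legs of $f_v$ are matched with the incident edges in counterclockwise order. The partition function is
$$Z=\sum_{x\in\Sigma^{E}}\ \prod_v f_v(x|_v)\prod_e w_e(x_e). \tag{1}$$
The set $\mathcal F$ is fixed. The network, with weights in a fixed number field, is the input.

**Wick model.** Identify a tuple in $\{0,1\}^d$ with the set $S$ of its ones. A *Wick function* has the form
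$$f(S)=c\,\operatorname{Pf}W_S,\qquad c\ne0, \tag{2}$$
where $W$ is skew-symmetric, $W_S$ is its principal submatrix, and Pfaffians of odd order vanish.

By the main theorem of [1], the partition function of a plane network of Wick functions is, up to an explicit constant, the Pfaffian of an efficiently constructible matrix of size $2|E|$. Loops and parallel edges can be subdivided first. Edge weights are allowed: $w_e(1)$ is absorbed into $W$ at one end of $e$, and $w_e(0)$ multiplies the matrix entry of $e$.

### B. Gadgets and couplers

Encode a tuple by the $0/1$ vector of its (leg, letter) incidences. The tuples of a function are then the vertices of a polytope. A *face* of the function is its restriction to the tuples that maximize a linear functional $\sum_e\varphi_e(x_e)$.

**Definition II.2 (Gadget).** The *gadgets* form the smallest class of functions that contains $\mathcal F$ and all diagonal binary functions with algebraic entries, and is closed under

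- contracting a plane network drawn in a disc, with open legs on the boundary;
- taking a face.

**Remark.** The mirror image of a gadget is a gadget. Frozen legs cannot simply be erased, since we do not assume that any unary function is available.

**Definition II.3 (Link. Coupler).** A *link* from a list $A$ to a list $B$ is a gadget whose legs read, in cyclic order,
$$A,\ p,\ B,\ B,\ p^{\mathrm{rev}},\ A,$$
where $p$ is a possibly empty word of frozen legs, and which vanishes unless its two $A$-legs agree and its two $B$-legs agree. It is described by an $A\times B$ matrix. A *coupler* is a link with $|A|=|B|=2$ whose matrix is invertible and has at least three nonzero entries.

**Remark.** Joining two links along their $B$-legs multiplies their matrices, with any desired diagonal matrix in between, and concatenates their words. If the second link is a rotated copy of the first, the word $pp^{\mathrm{rev}}$ can be removed by joining its legs in nested pairs.

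### C. The dichotomy

**Theorem II.4.** *Let $\mathcal F$ be a finite reflection-symmetric set of algebraic-valued functions over a finite alphabet.*

1. *If some gadget is a coupler, then computing (1) is #P-hard under polynomial-time Turing reductions, even for positive integer edge weights.*
2. *Otherwise (1) is computable in polynomial time. It is obtained by polynomially many sums, products and scalings from products of matrices of size at most $q$ and partition functions of planar Wick models.*
3. *In case 2, let a gadget have at least three active legs and a support that is neither a product nor a direct sum. Then each active list consists of two classes of letters, with proportional slices within each class. Keeping one letter per class, and naming the two letters on each leg suitably, gives a Wick function of the active legs.*

### D. Elementary properties of gadgets

A face with two tuples is called a *move*. Its *size* is the number of legs on which the tuples differ. A face with three tuples is a *triangle*. Restricting the lists of a gadget gives a face, provided some tuple survives. We use four facts.

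**(G1)** Distinct configurations contribute distinct monomials in the edge weights. Hence, with generic weights, no cancellation occurs when gadgets are contracted. The values of a gadget with at most three tuples can be reset to any nonzero algebraic numbers, because the incidence vectors of these tuples are linearly independent.

**(G2)** If a linear map sends the support onto two points, or onto three affinely independent points, then some face consists of one tuple over each point. Indeed, a generic functional selects one tuple in each fibre, and adding an affine function of the image makes the selected values equal.

**(G3)** If a tuple does not maximize a linear functional, then some move at that tuple increases it. In particular, moves connect the support. If no move changes both a leg in a set $B$ and a leg outside $B$, then the support is the Cartesian product of its projections to $B$ and to its complement. To see this, maximize the agreement on $B$ with a given tuple.

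**(G4)** An invertible $2\times2$ matrix $N$ without zero entries, together with the invertible diagonal matrices, generates $GL_2(\overline{\mathbb Q})$ as a semigroup. Indeed, $N\operatorname{diag}(1,t)N$ is diagonal for one $t\neq0$ and has no zero entry for generic $t$, so the cross-ratio of its entries is not constant. Diagonal factors on both sides then give a dense open subset of $GL_2$. Every invertible matrix is a product of two elements of such a subset.

## III. Proof of Hardness

We prove part 1 of the theorem. Let $M$ be the matrix of a coupler. Joining the coupler to a rotated copy gives a link without frozen legs and with matrix $MDM^{T}$. For a generic diagonal $D$, this matrix is invertible and has no zero entry. By (G4), a chain of such links has the matrix
$$\begin{pmatrix}1&1\\1&0\end{pmatrix}. \tag{3}$$

Take a plane graph without isolated vertices. Draw a small closed line around each vertex. For each edge, let the two corresponding lines pass through a copy of the link (3). Each line carries a single binary variable, and the partition function counts the independent sets of the graph. Counting independent sets in planar graphs is #P-hard [22].

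It remains to return to networks over $\mathcal F$. Every gadget $g$ satisfies
$$t^{-m}g_t=g+O(1/t)$$
for some integer $m$, where $g_t$ is the function of a network over $\mathcal F$ whose edge weights have the form $ct^n$, with $c$ algebraic and $n$ an integer. This holds for the generators and is preserved by contraction. For a face, choose the functional $\varphi$ to be integral, replace $t$ by a sufficiently high power of $t$, and put the weights $t^{\varphi_e}$ on the legs.

The number of independent sets is therefore a coefficient of the partition function, a Laurent polynomial in $t$, of a network over $\mathcal F$. This network uses a bounded number of different weight vectors, where several vectors on one edge are multiplied. Treat the entries of these vectors as variables. The partition function has boundedly many variables and polynomial degree, so it can be interpolated from polynomially many positive integer points. Substituting the values $ct^n$ completes the reduction. ∎

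## IV. Vertex Functions in the Absence of Couplers

**Throughout Sections IV and V we assume that no gadget is a coupler.**

### A. Four types of pairs

A leg *singles out* a tuple of a triangle if it carries one letter in that tuple and a second letter in both other tuples. A *W-triangle* has exactly three active legs, which single out its three different tuples. The dimer vertex $\{100,010,001\}$ is an example.

**Definition IV.1 (Types of pairs).** A pair of letters $\alpha=\{a,b\}$ is

- *free* if a move of size one, in some gadget, changes $a$ to $b$;
- *copying* if a move of size at least three does so on one of its legs;
- *branching* if it is the list of an active leg of a W-triangle;
- *mixing* if every invertible $\alpha\times\alpha$ matrix is a gadget without frozen legs.

**Remarks.** (a) Suppose a move of size two changes the pairs $\alpha$ and $\beta$. Attaching this move to a leg shows that the first three properties pass from $\alpha$ to $\beta$. In particular, the pairs changed by any one move are either all copying or all non-copying.

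(b) Mixing passes from $\alpha$ to $\beta$ through any gadget with just these two active legs and an invertible matrix. Place an $\alpha\times\alpha$ matrix between the gadget and its mirror image, and join each frozen leg to its image.

(c) If $\alpha$ is copying, then the equality function on four $\alpha$-legs is a gadget. Take a move of size at least three that changes $\alpha$, and consider the interval of legs from the $\alpha$-leg to the next active leg. Glue the move to its mirror image along all legs outside this interval. This gives a link with two tuples. Join it to a rotated copy.

**Lemma IV.2.** *Suppose two legs of a triangle single out different tuples. Then their lists are not copying pairs. The triangle is a W-triangle or has only these two active legs.*

**Proof.** Call a leg of the triangle binary if its list has two letters. Any two tuples differ on a binary leg, and any two binary legs are changed by a common move.

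Suppose one binary list is copying, so that all of them are. Let $u,v$ be consecutive active legs. Glue the triangle to its mirror image along the legs outside the interval from $u$ to $v$. If $u$ or $v$ is binary, force its two copies to agree by Remark (c). The triangle and its image now agree on every binary leg, so they take the same tuple. The result is a link whose support is the projection of the triangle to $(u,v)$.

Choose two binary legs that single out different tuples and have no binary leg between them. Each active leg between them has three letters and so determines the tuple. Composing the links along this interval gives a $2\times2$ matrix with exactly three nonzero entries. This is a coupler, a contradiction.

Thus no binary list is copying, and every move of the triangle has size at most two. The move between the two singled-out tuples changes the two given legs, and hence no others. Any further active leg therefore singles out the third tuple, and there is at most one such leg. ∎

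**Lemma IV.3.**

(a) *If a copying pair $\{a,b\}$ occurs on a leg of a gadget, then on any other leg the sets of letters occurring with $a$ and with $b$ are disjoint or equal.*

(b) *If the slices of $a$ and $b$ overlap and are not proportional, then $\{a,b\}$ is mixing.*

(c) *If $\{a,b\}$ is branching, then for all algebraic $t$ the operators*
$$1+t\,|bb\rangle\langle aa|,\qquad 1+t\,|aa\rangle\langle bb| \tag{4}$$
*on two adjacent legs are gadgets without frozen legs.*

(d) *A mixing pair is free and is not copying. A branching pair is neither free nor copying.*

**Proof.** (a) Otherwise the two legs can be restricted to two letters each so that exactly three combinations occur. By (G2) there is a triangle that contradicts Lemma IV.2.

(b) Restrict the leg to $\{a,b\}$ and project the support to the other legs. The ratio of the two slices is a nonconstant function on this projection, and it is finite and nonzero somewhere. The graph of the projected polytope is connected, so the ratio changes from such a value along some edge of it.

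The face above this edge is an invertible $2\times2$ matrix with a column free of zeros. Glue this face to its mirror image along all other legs, using generic weights. The result is an invertible matrix without zero entries, and (G4) applies.

(c) Let the active legs of a W-triangle be $1,2,3$, where leg $1$ carries $a$ once and $b$ twice. Attach to leg $2$ the mirror image of the move that changes legs $1$ and $2$. Join the frozen legs between $1$ and $2$ to their images.

The result has two adjacent $\{a,b\}$-legs. After its three values are reset, it acts on these legs as the identity for one letter of leg $3$, and as $|b\rangle\langle a|$ for the other. Glue it to its mirror image along all remaining legs, with weights $(1,t)$ on leg $3$. This gives the first operator in (4), and a rotation gives the second.

(d) For a mixing pair, the matrix (3) is a gadget. It has a move of size one, and Lemma IV.2 shows that the pair is not copying. The same lemma shows that a branching pair is not copying.

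Suppose that $\alpha$ is both branching and free. All three pairs of its W-triangle are then free. Attach a move of size one to one of the other two active legs. The slices on the $\alpha$-leg now overlap and are not proportional, so $\alpha$ is mixing by (b).

On two adjacent $\alpha$-legs we thus have $GL_2\otimes GL_2$ and the operators (4). The conjugates of $|bb\rangle\langle aa|$ under $GL_2\otimes GL_2$ span $\mathfrak{sl}_2\otimes\mathfrak{sl}_2$. A group generated by closed connected subgroups is closed, so these operators generate $GL_4$. A generic diagonal element of $GL_4$ is a coupler, a contradiction. ∎

### B. Mixing pairs occur only in matrices

**Lemma IV.4.** *Let a mixing pair $\alpha=\{a,b\}$ have linearly independent slices on a leg $e$ of a gadget $f$. Then there are another leg $e'$ and sets of letters $K\supseteq\alpha$ and $K'$ such that, on the support, $x_e\in K$ if and only if $x_{e'}\in K'$. Moreover,*
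$$f=M(x_e,x_{e'})\,g\qquad\text{for }x_e\in K, \tag{5}$$
*where $g$ depends only on the other legs.*

**Proof.** In Steps 1–3 we restrict $e$ to $\alpha$. By Lemma IV.3(d), $\alpha$ is neither copying nor branching. In particular, every move that changes $e$ has size at most two.

*Step 1.* Restrict another leg to a pair $\beta$, and let $N_y$ be the $\alpha\times\beta$ matrix obtained by fixing the remaining legs to $y$. We claim that if some $N_y$ is invertible, then all the $N_y$ are proportional.

The pair $\beta$ is mixing by Remark (b). If the claim fails, the polytope of those $y$ with $N_y\neq0$ has an edge $y,y'$ such that $N_y$ is invertible and $N_{y'}$ is not proportional to it. Pass to the face above this edge. Choose a vector $v$ for which $N_yv$ and $N_{y'}v$ are independent. Feed $v$ into the $\beta$-leg by applying an invertible matrix and freezing its output. A change of basis on $e$ now gives a move that changes $e$ and takes $y$ to $y'$.

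Hence $y$ and $y'$ differ on just one leg, and the pair on that leg is mixing. Our face is therefore a $2\times2\times2$ tensor to which any changes of basis can be applied. By the Jordan form of $N_y^{-1}N_{y'}$, it can be brought to support $\{000,111\}$ or $\{100,010,001\}$. Then $\alpha$ is copying or branching, a contradiction.

*Step 2.* Choose a generic functional on the legs other than $e$. Change the basis on $e$ so that the two slices have different maximizing tuples. These tuples form a move, so they differ on exactly one further leg $e'$, with letters $c,d$. The corresponding $2\times2$ matrix is triangular and invertible. By Step 1 and another change of basis, the slices of $c$ and $d$ are $|a\rangle\otimes g$ and $|b\rangle\otimes g$.

*Step 3.* Let $z$ be another letter on $e'$, occurring with $a$, say. Restrict $e'$ to $\{d,z\}$. Since $(a,d)$ does not occur, the tuples containing $(a,z)$ or $(b,d)$ form a face. By (G2), a move joins these two combinations, and it changes no other leg. So some $N_y$ is invertible for $\beta=\{d,z\}$. By Step 1, the slice of $z$ also has the form $v\otimes g$. Undoing the changes of basis, we obtain (5) for $x_e\in\alpha$.

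*Step 4.* Return to the unrestricted $f$. Each letter of $e'$ that occurs with $\alpha$ belongs to a pair $\beta$ for which the $\alpha\times\beta$ minor of $M$ is invertible. This pair is mixing, so Steps 1–3 apply to it. The invertible minor forces its partner leg to be $e$ and the remaining factor to be proportional to $g$. Alternating between the two legs, we reach all letters connected to $\alpha$ by joint occurrence. These letters form $K$ and $K'$. ∎

### C. Products, direct sums and fermionic vertices

Call a gadget *fermionic* if each active list consists of two nonempty classes, slices within a class are proportional, and every pair with one letter from each class is branching. If we keep one letter per class, all moves have size exactly two, by Lemma IV.3(d).

**Lemma IV.5.** *If a gadget has at least three active legs, then its support is a product, or its support is a direct sum, or the gadget is fermionic.*

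**Proof.** We use induction on the total size of the lists.

*Step 1: proportional slices.* Suppose two letters on one leg have proportional slices, and delete one of them. If the leg becomes frozen, the original support is a product. Otherwise apply induction. Each of the three conclusions survives restoring the letter. In the fermionic case, the new pairs are branching by Remark (a), applied to a move through that leg.

*Step 2: modules.* A *module* is a set $B$ of at least two active legs, with nonempty subsets $K_e$ of their lists, that has two properties:

- in each tuple, either all or none of the conditions $x_e\in K_e$, $e\in B$, hold;
- the tuples for which they hold form a Cartesian product $R_B\times R'$, where $R_B$ is a relation on $B$ with at least two tuples.

Suppose that some tuple lies outside a module. Shrink the sets $K_e$ to the letters of one tuple of $R_B$. The active legs stay the same, so induction applies.

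If the smaller support is a direct sum, so is the original one. If it is a product, then the legs of $B$ lie in one factor, and the original support is a product too.

Otherwise the smaller gadget is fermionic. For two legs $e,e'\in B$, the retained letters occur only with each other, so each is a class by itself. Every move that changes the class of $e$ therefore changes that of $e'$, and conversely. By (G3) the support is a product, a case already treated.

We may thus assume that every module contains all tuples. If such a module omits an active leg, the support is a product.

*Step 3: overlapping slices.* If two slices on one leg overlap, then by Step 1 we may assume they are not proportional. Lemmas IV.3(b) and IV.4 give a module on two legs, and Step 2 finishes the proof. So assume from now on that no two tuples differ on exactly one leg.

*Step 4: a W-triangle.* Suppose that some face is a W-triangle, with the pair $\alpha=\{a,b\}$ on a leg $e$. Restrict $e$ to $\alpha$. We claim that any leg $e'$ that shares a move with $e$ now has only two letters.

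Choose a functional that exposes this move and is generic on the legs other than $e,e'$. For letters $s$ on $e$ and $u$ on $e'$, let $m(s,u)$ be the maximum of this generic part over the tuples containing $(s,u)$, attained at $y(s,u)$. Put $m(s,u)=-\infty$ if there is no such tuple. Define
$$\delta(u)=m(a,u)-m(b,u).$$
The two letters of the exposed move have different values of $\delta$.

Whenever $\delta(u)>\delta(u')$, the functional can be adjusted on $e$ and $e'$ so that it exposes exactly $(a,u,y(a,u))$ and $(b,u',y(b,u'))$. Since $\alpha$ is not copying, it follows that $y(a,u)=y(b,u')$.

If $e'$ had at least three letters, we could choose three with $\delta(u_1)\ge\delta(u_2)\ge\delta(u_3)$ and $\delta(u_1)>\delta(u_3)$. If $\delta(u_1)>\delta(u_2)$, then $y(b,u_2)=y(b,u_3)$. Otherwise $y(a,u_1)=y(a,u_2)$. In both cases two tuples differ only on $e'$, contrary to Step 3. This proves the claim.

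Let $B$ be the set of legs connected to $e$ by moves of the restricted gadget. Repeating the argument, we find that each $j\in B$ has a branching pair $\alpha_j$ as its list. By (G3), the restricted support is $R_B\times R'$.

The tuples with $x_e\in\alpha$ form a face of those with $x_j\in\alpha_j$. The same argument started from $j$ reaches $e$ and shows that $e$ has only two letters there. So these two sets of tuples coincide, and $B$ is a module. By Step 2 we may assume that it contains all tuples and all active legs. The gadget is then fermionic.

*Step 5: no W-triangle.* By Lemma IV.2 and Step 3, no triangle has two legs that single out different tuples. Form a graph on the pairs (active leg, letter), joining two nodes when they occur in a common tuple.

This graph has no induced path $p-r-s-u$. Otherwise the tuples containing two of these four nodes would form a face that maps onto three points. In the triangle given by (G2), the legs of $r$ and $s$ would single out different tuples.

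Every clique is contained in a tuple. Otherwise take a minimal counterexample and three of its nodes. The tuples that contain two of these three nodes and all other nodes of the clique form a face. By (G2), this face again contains a forbidden triangle.

A graph with at least two nodes and no induced four-node path is disconnected or has a disconnected complement [23]. In the first case the support is a direct sum. In the second, each list lies in one component of the complement, and the clique property makes the support a product. ∎

## V. Construction of the Algorithm

### A. Pieces and components

Give each edge the list of letters with nonzero weight, and restrict the vertex functions to these lists. *Pruning* means repeatedly deleting a letter from the list of an edge if it occurs in no tuple at one of its ends. If a list becomes empty, then $Z=0$. We assume below that the network is pruned. A configuration is *valid* if it respects the lists and no vertex function vanishes on it.

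The support at a vertex factors uniquely into relations that are not products, on disjoint sets of active legs. We call these relations *pieces*, with one exception. If two one-leg factors $e,e'$ satisfy $f=M(x_e,x_{e'})g$ with $\operatorname{rank}M\ge2$, we merge them into a single piece, called a *full matrix*. A piece becomes a gadget when the other pieces at its vertex are frozen.

A *component* is a maximal set of active edges connected through pieces. The set of valid configurations is the Cartesian product of the corresponding sets for the components. The vertex functions themselves need not factor over the pieces, but the following partial statement holds.

**Lemma V.1.** *Let $m,m'$ be moves at a tuple $x$, in different pieces of a vertex function $f$. If $m$ has size at most two and changes a free pair, then*
$$f(x)\,f(x^{mm'})=f(x^m)\,f(x^{m'}), \tag{6}$$
*where the superscripts denote application of the moves.*

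**Proof.** Suppose that (6) fails, and first let $m$ change a single leg $e$. Its two slices overlap and are independent, so Lemma IV.4 applies. Their ratio depends only on the partner leg $e'$, so $m'$ changes $e'$. Since $e$ and $e'$ lie in different factors of the support, $K$ and $K'$ are the whole lists. Thus $e,e'$ form a full matrix, which is a single piece. This is a contradiction.

Now let $m$ have size two. Pass to the face of the four tuples in (6), and attach a move of size one to the free pair. This reduces $m$ to size one without restoring (6). By (5), $m'$ has size one. The first case, applied to $m'$, gives a contradiction. ∎

### B. Shared labels

Fix a component. Let $\approx$ be the smallest family of equivalence relations on its lists with the following property: if two tuples of a piece have equivalent letters on one leg, then they have equivalent letters on all its legs. This family is computable in polynomial time.

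Each piece induces bijections between the classes on its legs. Hence all edges of the component have the same number $k$ of classes. If $k\ge2$, fixing the class on one edge determines the class on every edge of the component, and so shortens all its lists. It remains to understand the case $k=1$.

A *walk* is a sequence of edges in which consecutive edges are attached to two different legs of a specified piece. Backtracking is allowed. The *relation* of a walk is the composition of the corresponding two-leg projections. By (G1), this relation is the projection to the end legs of a gadget, namely a chain of copies of the pieces with all other legs left open.

**Lemma V.2.** *Suppose $k=1$. Then each edge has a closed walk whose relation contains every ordered pair of letters in its list. Every piece with at least three legs is fermionic.*

**Proof.** Say that two letters on an edge are related if they are joined by the relation of a closed walk, and this relation is reflexive. Reversal and concatenation of walks show that this is an equivalence relation. It has the property that defines $\approx$, as one sees by going through the piece, along the walk, and back. Since $k=1$, all letters are related. Concatenating the walks proves the first assertion.

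For the second, suppose that a piece with at least three legs is a direct sum. By Lemma IV.5, it suffices to derive a contradiction.

Call a partition of a list *separating* if it has at least two parts and satisfies the following condition. For all $s,s'$ in one part, possibly equal, and all $t$ in another part, some gadget has the two-leg projection
$$\{(a,s),(a,s'),(b,t)\},\qquad\text{with }\{a,b\}\text{ copying}. \tag{7}$$
By (G2), letters from different parts then form a copying pair.

The finest direct-sum decomposition of our piece gives a separating partition on each of its legs. Indeed, tuples from different summands form a move of size at least three. Each summand has a frozen leg among the legs of the piece, or is a product, or is fermionic. In every case it has tuples containing $s$ and $s'$ that agree on another leg. Restricting the two legs gives (7).

Now follow a separating partition through a piece, from a leg $e$ to a leg $e'$. Let $N(s)$ be the set of letters on $e'$ that occur with $s$. Attach the gadget (7) to $e$. Lemma IV.3(a) shows that $N(s)\cup N(s')$ and $N(t)$ are disjoint or equal. Consequently, if the images of two parts meet, then all letters of both parts have the same image. The images of the parts therefore partition the list of $e'$. If this partition has at least two parts, the attached gadgets show that it is separating.

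If it has only one part, then every letter of $e$ occurs with every letter of $e'$. The piece must then be a full matrix or a fermionic piece with at least three legs. Both are impossible:

- In a full matrix, rows from different parts overlap and form a copying pair. They are proportional by Lemma IV.3(b) and (d), so the matrix has rank one.
- In a fermionic piece, some pair of letters on $e$ is separated both by our partition and by the two fermionic classes. This pair is both copying and branching.

Thus along any walk, the image of a letter stays inside one part of a partition with at least two parts. This contradicts the first assertion. ∎

**Lemma V.3.** *Suppose a network has one component, with $k=1$.*

(a) *If all pieces have at most two legs, then $Z$ is, up to a known constant, a product of vectors and matrices or the trace of a product of matrices.*

(b) *Otherwise one can, in polynomial time, shrink every active list to a branching pair and change the edge weights so that $Z$ is unchanged. The existence of a valid configuration is also unchanged.*

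**Proof.** (a) The component is a path or a cycle. Freezing one end of the walk in Lemma V.2 shows that every pair in every list is free. By Lemma V.1, the vertex functions factor over their pieces.

(b) Follow a maximal chain of two-leg pieces, starting from a fermionic piece with at least three legs. On each edge of the chain, the images of its two classes cover the list. These images are disjoint, since a common letter would make a branching pair free.

Pairs across the two images are branching, by Remark (a) of Section IV A. Pairs within one image are free: freeze the other legs of the fermionic piece, and use the proportionality of its slices. Hence the chain cannot end in a one-leg piece. It ends in a fermionic piece whose two classes are exactly the two images.

Every active list is now divided into two classes, and a chain transmits the class from one end to the other. For fixed classes, the tuples of a piece are connected by moves of size at most two that change free pairs. By Lemma V.1, each vertex function is therefore a function of the classes, multiplied by one factor for each piece. For a fermionic piece, that factor is a product over its legs.

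So, for fixed classes, the sum over letters splits into independent matrix products along the chains. For each chain and each class, keep one consistent sequence of letters. Adjust the weight on one edge so that this sequence contributes the whole sum. The new weights may vanish, but we keep the two-letter lists. ∎

### C. The Wick rule

**Lemma V.4.** *Let a plane network of gadgets have a valid configuration $x$ and a single component, all of whose lists are branching pairs. On each active edge $e$, name the letter $x_e$ zero and the other letter one. Then every vertex function is a Wick function of its active legs.*

**Proof.** All moves have size two.

*Step 1: the moves at $x$ connect the legs of each piece.* Suppose that no move at $x$ joins a set $B$ of legs to its complement. Let $y$ be obtained from $x$ by a move, say inside $B$. Suppose that a move at $y$ changes $i\in B$ and $j\notin B$, leading to $z$. Outside $B$, the tuples $x$ and $z$ differ only at $j$. Restrict the lists to their letters. By (G3), a move at $x$ changes $j$, and it must join $j$ to $B$, a contradiction.

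The property thus passes from $x$ to $y$, and hence to all tuples. By (G3) the piece would be a product.

*Step 2: bookkeeping of frozen legs.* Call two words $u,v$ equivalent if $uv^{\mathrm{rev}}$ is a tuple of some gadget. Plain edges, mirror images, gluing and juxtaposition show that this is a congruence. The quotient is a group $\Gamma$ in which each letter is its own inverse. By attaching a frozen gadget, any run of frozen legs can be replaced by any word with the same value in $\Gamma$.

The word of $x$ around each vertex is trivial in $\Gamma$. We can therefore label the regions of the plane network by elements of $\Gamma$, so that crossing an edge $e$ multiplies the label on the right by $x_e$.

Call two directed active edges *tied* if some move of size two has the following properties. It takes the pair of the first edge, as an incoming leg, to the pair of the second, as an outgoing leg. One of its tuples carries the letters of $x$ on both legs. For that tuple, the regions between its legs can be labelled by the above rule so that the left and right labels of its two active legs are those of the two edges.

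Being tied is an equivalence relation: use a plain edge for reflexivity, a mirror image for symmetry, and composition for transitivity. It is preserved by reversing both edges. A move at $x$ ties one of its edges, directed inwards, to the other, directed outwards. By Step 1, every active edge, with a suitable direction, is tied to one fixed directed edge. Let that edge have the pair $\alpha=\{a,b\}$, the letter $a$ in $x$, and the side labels $h$ and $ha$.

Attach the corresponding moves, with values one, to all active legs of a vertex function. Each active leg now carries $\alpha$, and its sides are labelled $h$ and $ha$ in some order. The frozen word between consecutive active legs therefore equals $1$ or $a$ in $\Gamma$. Replace it by the empty word or by a single leg $a$. We obtain a gadget $g$ on $\alpha^n$. With $a=0$ and $b=1$, it is the original function with some extra legs fixed at zero.

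*Step 3: elimination.* Write
$$g=\sum_S g(S)\,\theta_S$$
in Grassmann variables $\theta_1,\dots,\theta_n$. Only even sets $S$ occur, and $g(\varnothing)\ne0$. The gadgets (4) act as $1+t\theta_i\theta_{i+1}$ and $1+t\partial_{i+1}\partial_i$.

For distinct indices, the group commutator of the operators generated by $\theta_i\theta_j$ and $\partial_j\partial_l$ is generated by $\theta_i\partial_l$. Its commutator with the operator generated by $\theta_l\theta_r$ is generated by $\theta_i\theta_r$. By induction, multiplication by $1+t\theta_i\theta_j$ is realized by a gadget whenever $j-i$ is odd.

It is also realized when $j-i$ is even and $g(\{i,j\})\neq0$. Freeze all other legs of $g$ at $a$. The frozen words on both sides equal $a$ in $\Gamma$, so we obtain a gadget in which an $\alpha$-line passes unchanged across a frozen $a$-line. Attach it to leg $i$. This inserts one extra leg on each side of $i$ and makes the distance to $j$ odd. Apply the operator, and remove the two extra legs with the mirror image of the attached gadget.

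Put $W_{ij}=g(\{i,j\})/g(\varnothing)$ for $i<j$. We have shown that
$$\exp\Big(-\sum_{i<j}W_{ij}\theta_i\theta_j\Big)\,g$$
is a gadget. Its constant term is nonzero, and it has no terms of degree one or two. Any further term would imply a move of size at least three at the zero tuple, making $\alpha$ copying. Hence this gadget is constant, which is exactly (2). ∎

### D. Independence of components

**Lemma V.5.** *On the valid configurations of a plane network, the total weight is a product of functions of the individual components.*

**Proof.** Write the total weight as $w(x,y)$, where $x$ is the configuration of one component and $y$ that of all the others. We must show that
$$w(x,y)\,w(x',y')=w(x,y')\,w(x',y). \tag{8}$$
The quotient of the two sides is multiplicative along sequences of configurations. We may therefore assume that no third valid configuration uses only the letters of $x,x'$, and likewise for $y,y'$. Restrict the lists to these letters. Let $D$ and $D'$ be the two sets of edges that remain active.

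By minimality, each of $D,D'$ is connected through the non-product factors of the restricted supports. Call a pair *loose* if it is free and not copying.

Suppose that an edge of $D$ has a loose pair. By Lemmas IV.5 and IV.3(d), a factor containing this edge has at most two legs. If it has two, it has a move of size two, so its other pair is loose too. Thus all pairs in $D$ are loose, and all moves of its factors have size at most two. Lemma V.1 now proves (8) vertex by vertex. The same argument applies to $D'$.

Otherwise, choose an arc that begins by crossing an edge of $D$, ends by crossing an edge of $D'$, and in between crosses only frozen edges. Cut the sphere along this arc. The resulting gadget has legs
$$\alpha,\ p,\ \beta,\ \beta,\ p^{\mathrm{rev}},\ \alpha.$$

If $\alpha$ is copying, force the two $\alpha$-legs to agree by Remark (c) of Section IV A. If it is not copying, then it is not free, and these legs already agree. Indeed, freeze the other components at $y$. By (G1), an unequal combination of letters together with an equal one would give a move of size one. Treat $\beta$ in the same way.

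We obtain a link whose matrix consists of the four nonzero weights in (8). It is not a coupler, so (8) holds. ∎

### E. Completion of the proof

**Finding a valid configuration.** Prune, and treat the components separately. If $k\ge2$, try each class of one edge, propagate it, and recurse. If $k=1$, apply the reductions of Lemma V.3 to the supports alone. Paths and cycles are solved by dynamic programming.

In the remaining case each variable is binary and occurs twice, and all moves have size two. By (G3), each piece then has the following exchange property: if two tuples differ at $i$, then the first remains in the support after changing $i$ and one other position where they differ. Such relations are the even delta-matroids. Kazda, Kolmogorov and Rolínek [24] proved that a system of even delta-matroid constraints, given by lists of tuples and with two occurrences per variable, can be solved in polynomial time.

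**Computing $Z$.** Prune and find a valid configuration $x$. If there is none, return zero. Suppose there are $m$ components, and let $Z_j$ be the partition function with all but the $j$-th component frozen at $x$. Lemma V.5 gives
$$Z=w(x)^{1-m}\prod_{j=1}^m Z_j. \tag{9}$$
For a component with $k\ge2$, sum over the classes of one edge, propagate each class, and recurse. For $k=1$, Lemmas V.3 and V.4 express $Z_j$ as a matrix product or as the partition function of a Wick model. In the latter case, deleting the frozen edges leaves a plane network, so [1] applies.

In both procedures, a summation step replaces a component by at most $q$ problems in which all its lists are strictly shorter. The depth is less than $q$, and each edge is active in a number of subproblems bounded in terms of $q$. All numbers have polynomial bit length. This proves part 2 of Theorem II.4.

For part 3, the gadget is fermionic by Lemma IV.5. Keep one letter per class, glue the result to its mirror image along all legs, and apply Lemma V.4. ∎

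**Remark.** If we start from full lists, the recursion does not depend on the values of the weights, and the weights of frozen edges in (9) cancel. Pfaffians have algebraic branching programs of polynomial size [25], and such programs can be written as determinants [26]. Thus, in case 2, $Z$ is a single determinant of polynomial size whose entries are affine in the edge weights.

## VI. Gauge Transformations and Examples

### A. One generic matrix in place of the edge weights

Applying the same orthogonal matrix to every leg of every vertex is a gauge transformation: it preserves the unweighted partition function. This lets a single fixed binary function play the role of the free edge weights.

**Corollary VI.1.** *Let $\mathcal F$ be as in Theorem II.4. Suppose it contains a real symmetric $q\times q$ matrix $B$ with nonzero eigenvalues $\lambda_1,\dots,\lambda_q$ such that $\lambda_1/\lambda_q,\dots,\lambda_{q-1}/\lambda_q$ are multiplicatively independent. Then the planar model over $\mathcal F$ without edge weights is either #P-hard or computable in polynomial time. The criterion is that of Theorem II.4 in the gauge where $B$ is diagonal.*

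**Proof.** A real orthogonal transformation with algebraic entries diagonalizes $B$ and preserves reflection symmetry. If the transformed set has no coupler, part 2 of the theorem applies.

Otherwise, by Section III, it is #P-hard to compute $Z$ as a polynomial in a bounded number of weight vectors. This polynomial is homogeneous in each vector. Replace the $j$-th vector by a chain of $n_j$ copies of $B$. Distinct monomials of equal degree take distinct nonzero values at $(\lambda_1,\dots,\lambda_q)$. Vandermonde interpolation in the $n_j$ therefore recovers the polynomial from unweighted networks. ∎

### B. Example: dimers, Ising and Potts

The dimer model and the domain-wall form of the Ising model are Pfaffian for all edge weights. If the letters are the Ising spins themselves, then edge weights act as a magnetic field. Two equality vertices of degree four, joined by two parallel bonds with the same nonzero real coupling, then form a coupler.

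For $q\ge3$, consider any ternary function with support $x+y+z\equiv0\pmod q$, as in the flow representation of the Potts model. This support is neither a product nor a direct sum, and no two slices on a leg are proportional. By Theorem II.4, every finite reflection-symmetric set containing such a function is #P-hard with edge weights. No choice of nonzero complex values turns it into an easy $q$-ary analogue of a Wick vertex.

### C. Example: signs that cancel only globally

Let $\mathcal F$ consist of the binary equality of degree four and the signed crossing
$$X(a,b,a,b)=(-1)^{ab},$$
which vanishes on all other tuples. Each component carries a single bit and is drawn as a graph with even degrees. Two such graphs cross an even number of times in the plane. The signs between different components therefore cancel, and the model is easy. Since $X$ does not factor, the conclusion of Lemma V.5 can hold for a whole network while failing at individual vertices.

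## VII. Discussion and Future Directions

For reflection-symmetric planar models with free edge weights, the Wick models of [1] are the only building block needed beyond matrix products, whatever the size of the alphabet. Every model in this class that does not reduce to these blocks is #P-hard. The following problems remain open here.

- Determine whether the existence of a coupler is decidable, for example for sets of symmetric functions.
- Allow only a proper subgroup of the diagonal edge weights. Several fermions can then share an edge, so part 3 of the theorem must change. Models with tied weights, such as the $\#X$-matching model discussed in [1], also lie outside our setting.
- Extend the classification to surfaces of fixed genus. Both the labelling of regions in Lemma V.4 and the cut in Lemma V.5 use planarity.
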